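# Weakest Hyper Pre for Entropy: Approximability and Undecidability for Loop-Free Copy Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weakest hyper pre calculus reduces a quantitative hyperproperty to an inequality over all initial distributions. We ask whether this inequality can be checked for *copy programs*: loop-free programs that only copy and compare natural numbers and flip coins. Our specification bounds the Rényi entropy that the $k$ low variables can lose. For every finite rational order, the optimal bound can be computed to within $k$ bits. For every finite order and every $k\ge4$, no algorithm computes it to within $ck$ bits, where $c>0$ depends only on the order. In particular, one fixed specification about collision probability is $\Pi^0_1$-complete on copy programs with eight variables, and its smallest counterexamples have no computable size bound. For min-entropy, the optimal bound is exactly computable. The lower bounds build on the theorem $\mathsf{TailoredMIP}^*=\mathsf{RE}$ of Bowen, Chapman and Vidick.

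## 1 Introduction

*Hyperproperties* [7] relate several executions of a program. Hyper Hoare Logic [8] expresses them by assertions on sets of states. Zhang, Zilberstein, Kaminski and Silva [17] replace these assertions by *hyperquantities*, which assign numbers to sets or distributions of states, and give a weakest hyper pre calculus $\mathsf{whp}$ for them. Verification then has two steps: compute the weakest hyper pre, and compare it with the intended pre.

For loop-free programs the first step is mechanical, and the examples in [17] suggest that the second is manageable too. A Hoare triple is disproved by one state, and noninterference by two. Even variance, which is not linear, is handled through products of linear hyperquantities.

We ask whether this remains true when the running assertion of [17], $\mathrm{low}(\ell)$, is itself made quantitative. Instead of requiring two executions to agree on $\ell$, we measure the *probability* that two independent executions agree. Its negative logarithm is the Rényi entropy of order two, and we treat all orders together:

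> Given a loop-free program without arithmetic, can one compute how much entropy its $k$ low variables can lose, in the worst case over initial distributions?

We determine the best achievable additive error up to a constant factor that depends on the order. The error is *linear in $k$* for every finite rational order and $k\ge4$, and zero for min-entropy (Table 1). The lower bound requires no arithmetic in the program or the assertions. It arises because a distribution over states can encode an arbitrarily large finite structure, whose consistency the program tests by making outputs collide.

| Problem for copy programs | Order $\alpha$ | Result |
|---|---|---|
| Loss to within $k$ bits | rational, $0\le\alpha<\infty$ | computable (Theorem 4.1) |
| Loss to within $c_\alpha k$ bits, for any fixed $k\ge4$ | $0\le\alpha<\infty$ | uncomputable (Corollary 4.3) |
| Exact loss | $\alpha=\infty$ | computable (Theorem 5.1) |
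| Exact loss, without coins | all | computable (Proposition 5.2) |
| Is the loss zero? | $0<\alpha\le\infty$ | decidable (Theorem 5.3) |

*Table 1. Results. The constants $c_\alpha>0$ are explicit but very small.*

The lower bound uses one deep external result [2], stated as Theorem B.1. Our main technical step turns it into a consistency problem with an *absolute* gap in which each test involves only *three* data values (Theorem 4.5).

## 2 Overview: How Large Is a Counterexample?

### 2.1 Finitely Many Expected Values

By the duality between forward and backward transformers [17, §4],
$$\mathsf{whp}[\![C]\!](\mathbb E[f])=\mathbb E\big[\mathsf{wp}[\![C]\!](f)\big].$$
Suppose the pre and post are functions of $d$ expected values of finite-valued quantities in total. Carathéodory's theorem replaces any finitely supported counterexample by one on $d+1$ states with the same expected values. For instance, a false inequality between an initial and a final variance is refuted by five states.

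### 2.2 A Quantitative $\mathrm{low}(\ell)$

The *collision probability* of $\ell$ is the hyperquantity
$$\mathsf{Col}[\ell]\;=\;\sum_v \mathbb E\big[[\ell=v]\big]^2 .$$
It equals $1$ exactly when the support satisfies $\mathrm{low}(\ell)$. Like variance, it is quadratic, and $\mathsf{whp}$ distributes over both the sum and the square [17, §6].

An inequality $\mathsf{Col}[\ell]\preceq c\cdot\mathsf{whp}[\![C]\!](\mathsf{Col}[\ell])$ need only be checked on distributions with constant $\ell$, because collisions between different low inputs can only help it. We study the other direction,
$$\mathsf{whp}[\![C]\!](\mathsf{Col}[\ell])\;\preceq\;c\cdot\mathsf{Col}[\ell].\tag{1}$$
If $\ell$ holds an identifier, (1) says that $C$ makes a clash between two independent runs at most $c$ times more likely, however the identifier is correlated with the high variables.

### 2.3 Distributions as Finite Structures

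**Example 2.1 (Testing for an Involution).** Run
$$\{\ell_2:=h\}\;[\tfrac12]\;\{\ell_2:=\ell_1;\ \ell_1:=h\}$$
on a distribution with $\ell=(x,0)$. The output is $(x,h)$ or $(h,x)$, so by convexity its collision probability is at most that of $x$. Equality holds iff $h$ is a function $g(x)$ and $(x,g(x))$ has the same distribution as $(g(x),x)$. This says that $g$ is a probability-preserving involution of the support. No single execution ever sees $g(g(x))$. △

We will use the same mechanism to make a nearly worst-case distribution describe a good strategy for a nonlocal game.

## 3 Syntax and Semantics

As in [17], a state $\sigma$ maps finitely many variables to $\mathbb N$. The *low* variables are $\ell=(\ell_1,\dots,\ell_k)$, with $k\ge1$, and the others are *high*.

**Definition 3.1 (Copy Programs).** Copy programs are generated by
$$C::=\mathtt{skip}\mid x:=a\mid C;C\mid \mathtt{if}\,(a=a')\,\{C\}\,\mathtt{else}\,\{C\}\mid\{C\}\,[p]\,\{C\},$$
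where $a,a'$ are variables or constants and $p\in[0,1]$ is rational.

We work in the probabilistic semiring. Distributions are finitely supported, and $\preceq$ compares hyperquantities on all such distributions. The strongest post $\mathsf{sp}[\![C]\!](\mu)$ is the final distribution, and by [17, §4],
$$\mathsf{whp}[\![C]\!](F)(\mu)=F(\mathsf{sp}[\![C]\!](\mu)).$$
We write $P(o\mid\sigma)$ for the probability that $C$, started in $\sigma$, ends with $\ell=o$.

Logarithms are binary. The Rényi entropy of order $\alpha\in[0,\infty)\setminus\{1\}$ is
$$H_\alpha(\nu)=\frac1{1-\alpha}\log\sum_{v\in\operatorname{supp}\nu}\nu(v)^\alpha .$$
Further, $H_1$ is Shannon entropy and $H_\infty(\nu)=-\log\max_v\nu(v)$. The hyperquantity $\mathsf H_\alpha[\ell]$ maps $\mu$ to the entropy of its $\ell$-marginal.

**Definition 3.2 (Entropy Loss).** The *loss* $\mathrm{loss}_\alpha(C)$ is the least $b\le\infty$ such that
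$$\mathsf H_\alpha[\ell]\;\preceq\;\mathsf{whp}[\![C]\!](\mathsf H_\alpha[\ell])+b .$$

Thus (1) holds iff $\mathrm{loss}_2(C)\le\log c$.

## 4 Computing the Entropy Loss

All proofs are in the appendices.

### 4.1 An Approximation Algorithm

Call a number an *atom* if it is not a constant of $C$. A copy program treats all atoms alike. We can therefore optimize over distributions in which all low inputs contain the same set of atoms. An output contains at most $k$ atoms, and so contains at most $2^k$ such sets. This limits what can be gained by combining them.

**Theorem 4.1 (Approximation within $k$ Bits).** *Let $\alpha\in[0,\infty)$ be rational. Given a copy program $C$ with $k$ low variables, one can decide whether $\mathrm{loss}_\alpha(C)$ is finite. If it is, one can compute to any precision a number $\lambda$ with*
$$\lambda\le\mathrm{loss}_\alpha(C)\le\lambda+k .$$
*If moreover $\alpha\ge1$ and $C$ has $c_0$ constants, then every bound $b<\mathrm{loss}_\alpha(C)-k$ is refuted by a distribution on at most $(k+c_0)^k$ states.*

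### 4.2 A Matching Lower Bound

**Theorem 4.2 (Entropy Gap).** *There are constants $\delta_\alpha>0$, for $\alpha\in[0,\infty)$, with the following property. From a Turing machine $M$ and integers $k\ge4$ and $L\ge0$, one can compute a copy program $C$ with $k$ low variables, $k$ high variables and only fair coins such that, for $t=\lfloor(k-1)/3\rfloor$ and every $\alpha\in[0,\infty)$:*

1. *if $M$ halts, then $L\le\mathrm{loss}_\alpha(C)<\infty$;*
2. *if $M$ does not halt, then $\mathrm{loss}_\alpha(C)\le\log\big(1+2^{L-t\delta_\alpha}\big)$.*

**Corollary 4.3 (Inapproximability).** *Fix $\alpha\in[0,\infty)$, and consider copy programs of finite loss with $k$ low and $k$ high variables.*

1. *For each $k\ge4$, no algorithm approximates $\mathrm{loss}_\alpha$ to within $\delta_\alpha k/24$ bits.*
2. *For all $0<\varepsilon<L$ there is a $k$ for which no algorithm distinguishes loss at most $\varepsilon$ from loss at least $L$.*

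Theorem 4.2 rests on a combinatorial generalization of Example 2.1.

**Definition 4.4 (Matching Systems).** Let $T$ be a finite set of *tags*. An *item* is an element of $T\times\mathbb N^3$. A *view* maps an item $(\tau,a)$ to some $(\tau',a')\in T'\times\mathbb N^3$, with $T'$ finite. Here $\tau'$ depends only on $\tau$, and each entry of $a'$ is either $0$ or an entry of $a$, the choice again depending only on $\tau$.

A *matching system* consists of a view $\mathrm{key}$ and finitely many pairs of views $(\varphi_s^+,\varphi_s^-)_{s\in S}$. Each of these views must determine the key: $\varphi_s^\pm(u)=\varphi_s^\pm(u')$ implies $\mathrm{key}(u)=\mathrm{key}(u')$.

A set $R$ of items is *admissible* if it is finite and nonempty and $\mathrm{key}$ is injective on it. Its *defect* is
$$\mathrm{def}(R)=\mathop{\mathbb E}_{s\in S}\frac{|\varphi_s^+(R)\setminus\varphi_s^-(R)|}{|R|}.$$

Both images have size $|R|$, so defect zero means that they coincide for every $s$.

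**Theorem 4.5 (Constant Gap with Three Values).** *From a Turing machine $M$ one can compute a matching system, with $|S|$ a power of two, such that:*

1. *if $M$ halts, then some admissible set has defect $0$;*
2. *otherwise every admissible set has defect at least $10^{-9}$.*

Our program holds an item $u$ in its high variables and $\mathrm{key}(u)$ in its low variables. It outputs $(s,\varphi_s^\pm(u))$ for a random $s$ and a random sign. The choice of $s$ always adds $\log|S|$ bits of entropy. On the uniform distribution over a set of defect zero, the sign adds nothing. If all defects are at least $10^{-9}$, then every distribution gains at least $\delta_\alpha$ further bits. Each additional three low variables accommodate another copy of this test, and the gains add up.

### 4.3 Disproving Triples

Hoare-like triples can be disproved through a single state [17, §5.2]. No comparable principle holds for (1).

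**Corollary 4.6 (No Small Counterexamples).** *There is an integer $c$ for which validity of (1) is $\Pi^0_1$-complete on copy programs with four low and four high variables. For every rational $c>1$, the same holds with some fixed number of variables. In both cases, no computable function of the program bounds the number of states in a smallest counterexample.*

*These statements also hold in the Boolean semiring, with nondeterministic choice in place of coins, for the specification that every finite set $\rho$ of states satisfies*
$$|\ell(\rho)|\le c\cdot|\ell(\mathsf{sp}[\![C]\!](\rho))|,$$
*where $\ell(\rho)$ is the set of values of $\ell$ in $\rho$.*

## 5 Properties

The lower bounds use a finite order, a choice operator and a positive bound on the loss. Each of these is needed, the last at least for $\alpha>0$. Define
$$B(C)=\sup_o\ \sum_v\ \max_{\sigma:\,\sigma(\ell)=v}P(o\mid\sigma).$$

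**Theorem 5.1 (Min-Entropy).** *For every copy program, $\mathrm{loss}_\infty(C)=\log B(C)$. The value $B(C)$ is rational or infinite, and can be computed exactly.*

**Proposition 5.2 (Deterministic Programs).** *For a copy program without probabilistic choice, $\mathrm{loss}_\alpha(C)=\log B(C)$ for all $\alpha\in[0,\infty]$.*

Losing no entropy at all turns out to imply noninterference.

**Theorem 5.3 (Zero Loss).** *Let $\alpha\in(0,\infty]$. A copy program has $\mathrm{loss}_\alpha(C)=0$ iff $P(o\mid\sigma)$ depends on $\sigma$ only through $v=\sigma(\ell)$, and $\sum_vP(o\mid v)=1$ for all $o$. This condition is decidable.*

Hence (1) is decidable for $c=1$ and undecidable for every rational $c>1$.

## 6 Related Work

**Quantitative hyperproperties.** Yasuoka and Terauchi [16] study bounding and comparison problems for quantitative information flow. They show that several are not $k$-safety properties, and prove complexity lower bounds for loop-free Boolean programs, whose state spaces are finite. Carelli and Finkbeiner [3] prove undecidability for a temporal logic of probabilistic hyperproperties, using arbitrarily long runs of probabilistic automata. Our programs have bounded runs and unbounded data. Renaming data to obtain finitely many cases, as in Theorem 4.1, is the classical method of data independence [15]. Over such data, even orbit-finite *linear* programming is decidable [10].

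**Information inequalities.** Chen [5] and Konstantinidis, Li and Mogavero [13] recently proved that unconditional linear inequalities between Shannon entropies are undecidable. Chen [6] also shows that optimal multiplicative constants in approximate implications are uncomputable. These are the closest results on entropy. They show that entailment is already undecidable when assertions combine the Shannon entropies of many tuples. Our assertions mention one entropy of one tuple, so the hardness has to come from the program. We cover every finite Rényi order, obtain an additive gap linear in the number of variables, and match that gap by an algorithm for rational orders.

**Nonlocal games and finite structures.** Theorem B.1 is the strengthening of $\mathsf{MIP}^*=\mathsf{RE}$ [12] by Bowen, Chapman and Vidick [2]. The idea of turning their games into tests on finite combinatorial structures is due to Bowen, Chapman, Lubotzky and Vidick [1]. In that reduction, the size of a test and the soundness gap depend on the game. Theorem 4.5 makes both constant by giving names to whole orbits.

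Our tests are approximate inclusion dependencies under exact keys. Exact implication for functional and inclusion dependencies is classically undecidable [4]. Enlarging a space slightly to repair an approximate structure is familiar from group stability [11]. Rounding by level sets goes back at least to Namioka [14], and amplifying a ratio of norms by products follows the approach of Dinur and Steurer [9].

## 7 Conclusion

A weakest hyper pre can be easy to derive and impossible to compare with the intended pre, even without loops or arithmetic. For the entropy loss of copy programs with $k\ge4$ low variables, the best computable additive error is $\Theta(k)$ at every finite rational order. We have not determined the constant, nor whether the loss is computable for $k\le3$.

## A Approximating the Loss

### A.1 Elementary Facts on Entropy

For $\alpha<1$ we also apply the formula for $H_\alpha$ to subdistributions, with $H_\alpha(0)=-\infty$. It is monotone in the subdistribution.

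**Lemma A.1.** *Let $\alpha\in[0,\infty)$, and let all random variables take finitely many values.*

- **(a)** *The entropy of a mixture is at least the least entropy of its components.*
- **(b)** *If $V$ has at most $U$ possible values given each value of $O$, then $H_\alpha(O,V)\le H_\alpha(O)+\log U$.*
- **(c)** *If $H_\alpha(O\mid V=v)\ge H_\alpha(I\mid V=v)+c$ for all $v$, then $H_\alpha(O,V)\ge H_\alpha(I,V)+c$.*
- **(d)** *Let $w=p_1w_1+p_2w_2$ and $\nu=p_1\nu_1+p_2\nu_2$ be mixtures with $H_\alpha(w_i)\le H_\alpha(\nu_i)+b_i$. Then $H_\alpha(w)\le H_\alpha(\nu)+\log(2^{b_1}+2^{b_2})$.*

*For $\alpha<1$, (a) also holds for subdistributions, and (b) and (c) also hold when $O$ is only partially defined.*

*Proof.* (a) The sum $\sum\nu(v)^\alpha$ is concave in $\nu$ for $\alpha<1$ and convex for $\alpha>1$, and $H_1$ is concave.

(b) Split a mass $p$ into at most $U$ parts. The sum of their $\alpha$-th powers is at most $U^{1-\alpha}p^\alpha$ for $\alpha<1$, and at least that for $\alpha>1$. The case $\alpha=1$ follows by continuity.

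(c) For $\alpha=1$ use the chain rule. Otherwise use
$$2^{(1-\alpha)H_\alpha(O,V)}=\sum_v\Pr[V=v]^\alpha\,2^{(1-\alpha)H_\alpha(O\mid V=v)}$$
and the same identity for $I$.

(d) Let $\alpha\notin\{0,1\}$ and $\alpha'=\alpha/(\alpha-1)$, so that $H_\alpha(\nu)=-\alpha'\log\|\nu\|_\alpha$. For $\alpha>1$, Minkowski's inequality, Hölder's inequality and superadditivity of $x^\alpha$ give
$$\|\nu\|_\alpha\le\sum_i2^{b_i/\alpha'}\|p_iw_i\|_\alpha\le\Big(\sum_i2^{b_i}\Big)^{1/\alpha'}\Big(\sum_i\|p_iw_i\|_\alpha^\alpha\Big)^{1/\alpha}\le\Big(\sum_i2^{b_i}\Big)^{1/\alpha'}\|w\|_\alpha .$$
For $0<\alpha<1$ all three inequalities reverse and $\alpha'<0$, so the conclusion is the same. For $\alpha\in\{0,1\}$, apply this at nearby orders with $b_i$ equal to the exact entropy differences, and take limits. ∎

We use (a) through the following observation. Every distribution on states is a mixture of distributions that have the same $\ell$-marginal and only one state for each value of $\ell$. To see this, draw one state from the conditional distribution for each value of $\ell$. The same applies to items and their keys.

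### A.2 Proof of Theorem 4.1

The kernel $P$ is invariant under permutations of the atoms, and every atom of an output occurs in the initial state. Up to such permutations there are finitely many states.

Let $\mathrm{at}(v)$ be the set of atoms in a tuple $v$. A transition $(\sigma,o)$ with $P(o\mid\sigma)>0$ is *forgetful* if $\mathrm{at}(\sigma(\ell))\not\subseteq\mathrm{at}(o)$. For an initial distribution $\mu$, let $\nu_\mu$ be the final distribution of $\ell$, and let $\bar\nu_\mu$ be its part carried by transitions that are not forgetful. Call $\mu$ *local* if $\mathrm{at}(\sigma(\ell))$ is constant on its support.

**Replicating a local distribution.** Let $\mu$ be local with atom set $\{a_1,\dots,a_d\}$. Choose disjoint sets $A_1,\dots,A_d$ of $N$ fresh atoms each. Let $\mu_N$ be the average of the $N^d$ distributions obtained by renaming each $a_i$ to an element of $A_i$. Their $\ell$-marginals have disjoint supports, so
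$$\mathsf H_\alpha[\ell](\mu_N)=\mathsf H_\alpha[\ell](\mu)+d\log N .$$
Their non-forgetful outputs are disjoint too. A forgetful output misses some $A_i$ entirely, so there are only $O(N^{d-1})$ such outputs.

Suppose $\alpha\ge1$ and some state takes forgetful transitions with probability $p>0$. For $\mu$ concentrated on that state,
$$H_\alpha(\nu_{\mu_N})\le H_1(\nu_{\mu_N})\le(d-p)\log N+O(1).$$
The loss is then infinite. This case is decidable, and we exclude it from now on. Put
$$\lambda=\sup_{\mu\text{ local}}\big(\mathsf H_\alpha[\ell](\mu)-H_\alpha(\bar\nu_\mu)\big).$$

**Lower bound.** For $\alpha\ge1$ we have $\bar\nu_\mu=\nu_\mu$, so $\lambda\le\mathrm{loss}_\alpha(C)$. For $\alpha<1$,
$$\sum_o\nu_{\mu_N}(o)^\alpha\le N^{d(1-\alpha)}\sum_o\bar\nu_\mu(o)^\alpha+O\big(N^{(d-1)(1-\alpha)}\big),$$
with sums taken over supports. Letting $N\to\infty$ gives the same bound, also when $\lambda=\infty$.

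**Upper bound.** Assume $\lambda<\infty$, and let $\mu$ be arbitrary. Let $I$ be the initial value of $\ell$, let $V=\mathrm{at}(I)$, and let $O$ be the final value, left undefined on forgetful transitions. Conditioning on $V$ gives local distributions. Given $O$, the set $V\subseteq\mathrm{at}(O)$ has at most $2^k$ values. Lemma A.1(b,c) yields
$$H_\alpha(\nu_\mu)\ge H_\alpha(O)\ge H_\alpha(O,V)-k\ge H_\alpha(I,V)-\lambda-k=H_\alpha(I)-\lambda-k .$$

**Computability.** If some state has only forgetful transitions, then $\lambda=\infty$, and this case is decidable. Otherwise the mass of $\bar\nu_\mu$ has a computable positive lower bound.

By Lemma A.1(a), it suffices to consider local distributions with one state for each value of $\ell$. These have at most $(k+c_0)^k$ states, so there are finitely many supports up to renaming. For $\alpha=0$ the objective depends only on the support. For rational $\alpha>0$ it is a computable continuous function on each of finitely many simplices. Hence $\lambda$ is finite and computable.

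For $\alpha\ge1$ the objective is the actual loss on $\mu$. Since $b<\mathrm{loss}_\alpha(C)-k$ implies $b<\lambda$, the last claim follows. ∎

## B Proof of Theorem 4.5

### B.1 The External Result

A *game* has a finite nonempty list $E$ of edges, possibly with repetitions. An edge $e$ has two questions $q(e,1),q(e,2)$ and a set $\mathrm{Rej}_e$ of rejected pairs of answers. The answers to a question $q$ form the set $\mathbb F_2^{\Lambda_q}$.

A *measurement* is a family of orthogonal projections that sum to the identity. A *strategy* assigns to each question $q$ a measurement $(P^q_a)_a$ on a common space $\mathbb C^N$. Its rejection probability is
$$\mathop{\mathbb E}_{e\in E}\ \frac1N\sum_{(a,b)\in\mathrm{Rej}_e}\operatorname{tr}\big(P_a^{q(e,1)}P_b^{q(e,2)}\big).$$

**Theorem B.1** ([2, Theorem 1.1; formally, Theorem 2.31]). *From a Turing machine $M$ one can compute a game with the following properties.*

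1. *If $M$ halts, there are a finite nonempty set $\Omega$ and representations $U_q$ of $\mathbb F_2^{\Lambda_q}$ by signed permutation matrices on $\mathbb C^\Omega$ such that the two representations on each edge commute, and the strategy*
$$P_a^q=2^{-\Lambda_q}\sum_g(-1)^{a\cdot g}U_q(g)$$
*has rejection probability $0$.*
2. *If $M$ does not halt, every strategy has rejection probability at least $1/2$.*

We have written the rational question distribution as the uniform distribution on a list. The strategy in [2] is also "Z-aligned", which we do not need.

### B.2 Tiles and Records

Let $n=2^{\max_q\Lambda_q}$. A *type* for a question $q$ is a measurement on $\mathbb C^{\mathbb Z_n}$, indexed by the answers to $q$, with all matrix entries in $\frac1n\mathbb Z$.

A *tile* $\theta$ for an edge $e$ specifies, for each side $i\in\{1,2\}$:

- a bijection $j\mapsto(\mathrm{row}_i(j),\mathrm{pos}_i(j))$ from $\mathbb Z_{n^3}$ to $\mathbb Z_{n^2}\times\mathbb Z_n$;
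- a type for $q(e,i)$ on each row.

The direct sum of these types is a measurement $T^{\theta,i}$ on $\mathbb C^{\mathbb Z_{n^3}}$. We require $T_a^{\theta,1}T_b^{\theta,2}=0$ for all $(a,b)\in\mathrm{Rej}_e$. There are finitely many types and tiles, and they can be listed.

Let $F=E\times\{1,2\}$ be the set of *flags*. A *record* is a tuple $r=(f,\theta,j,x,y,z)$, where $f=(e,i)$ is a flag, $\theta$ is a tile for $e$, $j\in\mathbb Z_{n^3}$, and $x,y,z\in\mathbb N$. It claims that the basis vector $x$ lies at place $j$ of a copy of $\theta$ named $y$, in a row named $z$. With $\beta$ the type on $\mathrm{row}_i(j)$, define its *point*, *cell* and *slot* by
$$\mathrm{pt}(r)=x,\qquad\mathrm{cell}(r)=(\theta,y,j),\qquad\mathrm{slot}(r)=(\beta,z,\mathrm{pos}_i(j)).$$

For a set $\Gamma$ of records, let $\Gamma_f$ be the subset with flag $f$. Call $\Gamma$ *keyed* if it is finite and nonempty and each of $\mathrm{pt}$, $\mathrm{cell}$ and $\mathrm{slot}$ is injective on every $\Gamma_f$. A record $r\in\Gamma$ as above undergoes five tests.

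| Test | Uniformly random choice | The test passes if there is |
|---|---|---|
| 1 | $f'\in F$ | a record in $\Gamma_{f'}$ with the same point |
| 2 | $f'$ with $q(f')=q(f)$ | a record in $\Gamma_{f'}$ with the same point and slot |
| 3 | none; $f'=(e,3-i)$ | a record in $\Gamma_{f'}$ with the same point and cell |
| 4 | $j'\in\mathbb Z_{n^3}$ | a record in $\Gamma_f$ with cell $(\theta,y,j')$ |
| 5 | $j'$ with $\mathrm{row}_i(j')=\mathrm{row}_i(j)$ | a record in $\Gamma_f$ with cell $(\theta,y,j')$ and the same $z$ |

**Lemma B.2 (Completeness).** *If $M$ halts, there is a keyed set in which every record always passes all five tests.*

*Proof.* Take the strategy of Theorem B.1(1), and tensor it with the identity to obtain a strategy on $\mathbb C^X$, where $X=\Omega\times\{0,\dots,n^3-1\}$. Ignoring signs, $U_q$ acts on $\Omega$ with orbits whose sizes divide $n$. The two commuting actions on an edge have joint orbits whose sizes divide $n^2$.

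A *$q$-block* is the product of an orbit $O$ of $U_q$ with a dyadic interval of length $n/|O|$. An *$e$-block* is the product of a joint orbit $O$ for $e$ with a dyadic interval of length $n^3/|O|\ge n$.

The $q$-blocks partition $X$ into sets of size $n$, and the measurement for $q$ is block diagonal along them. Number the points of each $q$-block by $\mathbb Z_n$. The restriction of the measurement to the block is then a type.

The $e$-blocks partition $X$ as well. For either side $i$, each $e$-block is a union of $n^2$ blocks for $q(e,i)$. Number its points by $\mathbb Z_{n^3}$ and these subblocks by $\mathbb Z_{n^2}$. The result is a tile, because for projections $\operatorname{tr}(PQ)=0$ implies $PQ=0$.

Name all points and blocks by distinct natural numbers. For each point $x$ and flag $(e,i)$, take the record that gives the place of $x$ in its $e$-block $y$ and names its $q(e,i)$-block $z$. These records form a keyed set. The slot depends only on $x$ and the question, the cell depends only on $x$ and the edge, and every block is fully represented. So all tests pass. ∎

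**Lemma B.3 (Soundness).** *Let $\Gamma$ be keyed. If each test fails with probability at most $\varepsilon=10^{-6}$ on a uniformly random record of $\Gamma$, then $M$ halts.*

*Proof.* Put $\eta=1/50$. We construct a strategy with rejection probability below $1/2$.

**A common set of points.** Let $X_f=\mathrm{pt}(\Gamma_f)$, so that $|X_f|=|\Gamma_f|$. Test 1 gives
$$\mathbb E_{f,f'}|X_f\triangle X_{f'}|\le2\varepsilon\,\mathbb E_{f'}|X_{f'}| .$$
Hence some nonempty $X=X_{f'}$ satisfies $\mathbb E_f|X_f\triangle X|\le2\varepsilon|X|$. In particular, $\mathbb E_f|\Gamma_f|\le2|X|$.

**Good edges.** For each question, choose a uniformly random flag with that question. Write $f^*$ for the flag chosen for $q(f)$. If $f$ is uniform, so is $f^*$. Define:

- $d_1(f)=|X_f\triangle X|$;
- $d_2(f)$, the number of records in $\Gamma_f$ that fail Test 2 for $f'=f^*$;
- $d_3(f)$, the number that fail Test 3;
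- $d_4(f)$ and $d_5(f)$, the numbers that fail Tests 4 and 5, respectively, with probability above $\eta$.

Each has expectation at most $2\varepsilon|X|/\eta$, by Markov's inequality in the last two cases. Put
$$D(e)=\sum_{f\in\{(e,1),(e,2)\}}\big(d_1(f)+\dots+d_5(f)+d_1(f^*)+d_5(f^*)\big).$$
Fix the chosen flags so that $\mathbb E_eD(e)\le28\varepsilon|X|/\eta$. Call $e$ *good* if $D(e)\le\eta|X|$. At most a fraction $28\varepsilon/\eta^2=0.07$ of the edges are not good.

**The measurements.** Extend $X$ to a set $W$ of size
$$N=\big\lfloor(1+\eta)|X|/(1-\eta)\big\rfloor .$$
Call a record *firm* if it fails Test 5 with probability at most $\eta$. If a firm record in $\Gamma_f$ has slot $(\beta,z,p)$, then records of $\Gamma_f$ from its own row occupy at least $(1-\eta)n$ of the $n$ slots $(\beta,z,\cdot)$.

Consider a question $q$ with chosen flag $f^*$. If $d_1(f^*)>\eta|X|$, give it any measurement on $\mathbb C^W$.

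Otherwise, collect all slots $(\beta,z,p)$, $p\in\mathbb Z_n$, for which $(\beta,z)$ comes from a firm record of $\Gamma_{f^*}$. There are at most $|X_{f^*}|/(1-\eta)$ of them, and hence at most $N$. Inject them into $W$ so that $\mathrm{slot}(r)\mapsto\mathrm{pt}(r)$ for every firm $r\in\Gamma_{f^*}$ with point in $X$. This is possible because $\Gamma$ is keyed. Let $P^q$ act as $\beta$ on the image of each group $(\beta,z,\cdot)$, and give a fixed answer on the remaining basis vectors.

**Comparison with tiles.** Fix a good edge $e$ with flags $f_1,f_2$. Let $Z$ be the set of $x\in X$ that are the point of records $r_i\in\Gamma_{f_i}$ and $r_i^*\in\Gamma_{f_i^*}$, for $i=1,2$, such that:

- all four records are firm;
- $\mathrm{slot}(r_i)=\mathrm{slot}(r_i^*)$ for both $i$, and $\mathrm{cell}(r_1)=\mathrm{cell}(r_2)$;
- $r_1$ fails Test 4 with probability at most $\eta$.

Every point of $X\setminus Z$ is counted by a term of $D(e)$, so $|Z|\ge(1-\eta)|X|$.

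Identify each $x\in Z$ with $\mathrm{cell}(r_1)$. Let $Y$ be the union of the tile copies $\{(\theta,y)\}\times\mathbb Z_{n^3}$ that meet $Z$. By the last condition, records of $\Gamma_{f_1}$ occupy at least a fraction $1-\eta$ of each such copy. Thus $|Y|\le|X_{f_1}|/(1-\eta)$, and so $|Y|\le N$. The tiles give measurements $T^1,T^2$ on $\mathbb C^Y$ with $T_a^1T_b^2=0$ for all $(a,b)\in\mathrm{Rej}_e$.

We claim that $P_a^{q(f_i)}$ and $T_a^i$ have the same entries on $Z\times Z$. Take two points of $Z$ with records $r,r'\in\Gamma_{f_i}$, in positions $p,p'$. The first matrix has entry $\beta_a(p,p')$ if their slots share $(\beta,z)$, and $0$ otherwise. The second has entry $\beta_a(p,p')$ if their cells lie in the same row, of type $\beta$, of the same tile copy, and $0$ otherwise. These two conditions are equivalent:

- Suppose $r,r'$ lie in the same row. More than half of its cells carry the name $z$ of $r$, and more than half carry that of $r'$. Since $\mathrm{cell}$ is injective, the names agree. So do the types.
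- Suppose $r,r'$ share $(\beta,z)$. Each of their rows supplies records for more than half of the slots $(\beta,z,\cdot)$. Since $\mathrm{slot}$ is injective, some record lies in both rows, so the rows coincide.

**The rejection probability.** With respect to the Frobenius norm, the maps
$$\Phi(A)=\sum_{(a,b)\in\mathrm{Rej}_e}P_a^{q(f_1)}AP_b^{q(f_2)},\qquad\Psi(A)=\sum_{(a,b)\in\mathrm{Rej}_e}T_a^1AT_b^2$$
are orthogonal projections. The rejection probability on $e$ is $\|\Phi(I_W)\|^2/N$, and $\Psi(I_Y)=0$.

Let $\Pi$ be the coordinate projection onto $Z$, in either space. For projections $P,Q$, the number $\|P\Pi Q\|^2=\operatorname{tr}(\Pi P\Pi\cdot\Pi Q\Pi)$ depends only on their entries on $Z\times Z$. The claim therefore gives $\|\Phi(\Pi)\|=\|\Psi(\Pi)\|=\|\Psi(I_Y-\Pi)\|$. Consequently,
$$\|\Phi(I_W)\|\le\|I_W-\Pi\|+\|I_Y-\Pi\|\le2\sqrt{N-|Z|}.$$
Since $|Z|/N\ge(1-\eta)^2/(1+\eta)\ge1-3\eta$, a good edge rejects with probability at most $12\eta=0.24$. The total rejection probability is at most $0.31$. By Theorem B.1(2), $M$ halts. ∎

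### B.3 From Tests to a Matching System

The items are the pairs $(\kappa,r)$ of $\kappa\in\mathbb Z_3$ and a record $r$. Their three numbers are $x,y,z$, and the remaining data form the tag. Below, finite data always go into the tag, and missing numbers are padded with zeros.

Let $\mathrm{key}(\kappa,r)$ be $(0,f,\mathrm{pt}(r))$, $(1,f,\mathrm{cell}(r))$ or $(2,f,\mathrm{slot}(r))$, for $\kappa=0,1,2$ respectively. Then $\Gamma$ is keyed iff $\mathbb Z_3\times\Gamma$ is admissible.

For $m=1,\dots,5$, let $\pi_m(r)$ be, respectively,
$$(f,\mathrm{pt}),\quad(f,\mathrm{pt},\mathrm{slot}),\quad(f,\mathrm{pt},\mathrm{cell}),\quad(f,\mathrm{cell}),\quad(f,\mathrm{cell},z).$$
Define permutations $\gamma_m$ of tuples of these shapes, each changing only the tag:

- $\gamma_1$ cycles $f$ through all flags;
- $\gamma_2$ cycles $f$ through the flags of its question;
- $\gamma_3$ exchanges the two flags of an edge;
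- $\gamma_4$ increments $j$;
- $\gamma_5$ moves $j$ cyclically to the next position in its row.

Let $d=n^3|F|!$, a multiple of all cycle lengths. Test $m$ then asks whether $\gamma_m^s(\pi_m(r))\in\pi_m(\Gamma)$ for a uniform $s\in\mathbb Z_d$.

We index the pairs of views by $(m,s)\in\{0,\dots,5\}\times\mathbb Z_d$. For $m=0$, put
$$\varphi^+(\kappa,r)=(\kappa+1,r),\qquad\varphi^-(\kappa,r)=(\kappa,r).$$
For $m\ge1$, let $\kappa_m=0$ if $m\le3$ and $\kappa_m=1$ otherwise, and put
$$\varphi^+(\kappa_m,r)=\big(\kappa_m,\gamma_m^s(\pi_m(r))\big),\qquad\varphi^-(\kappa_m,r)=\big(\kappa_m,\pi_m(r)\big).$$
On items with $\kappa\ne\kappa_m$, both views equal $\mathrm{key}$. Each of these views determines the key.

**Completeness.** If $M$ halts, let $\Gamma$ be given by Lemma B.2. Then $\mathbb Z_3\times\Gamma$ has defect zero.

**Soundness.** Let $R$ be admissible with defect at most $\varepsilon'=10^{-8}$. For each $m$, the average of $|\varphi^+(R)\setminus\varphi^-(R)|$ over $s$ is at most $6\varepsilon'|R|$.

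Let $\Gamma$ consist of the records whose three items all lie in $R$, and put $R'=\mathbb Z_3\times\Gamma$. A record with exactly one or two items in $R$ contributes to the difference for $m=0$. Hence $|R\setminus R'|\le12\varepsilon'|R|$. It follows that $\Gamma$ is keyed and $|R|\le4|\Gamma|$.

The records of $\Gamma$ that fail Test $m$ at $s$ inject into $\varphi^+(R)\setminus\varphi^-(R')$. Their average number is therefore at most
$$6\varepsilon'|R|+|R\setminus R'|\le18\varepsilon'|R|\le72\varepsilon'|\Gamma|<10^{-6}|\Gamma| .$$
By Lemma B.3, $M$ halts.

Finally, add pairs of identity views until the number of pairs is a power of two. This divides all defects by at most two, and so leaves a gap of at least $10^{-9}$. ∎

## C Proofs of the Lower Bounds

Fix the matching system of Theorem 4.5, and let $\varepsilon=10^{-9}$. For an item $u$, put
$$\mathrm{out}(u)=(s,\varphi_s^\pm(u)),$$
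where $s$ and the sign are chosen uniformly and independently of everything else.

### C.1 From Defect to Entropy

**Lemma C.1.** *For $\alpha\in[0,\infty)$ and every finitely supported random item $u$,*
$$H_\alpha(\mathrm{out}(u))\ge H_\alpha(\mathrm{key}(u))+\log|S| .$$
*If $M$ does not halt, the right side can be increased by a constant $\delta_\alpha>0$ that depends only on $\alpha$.*

*Proof.* Let $\mu$ be the distribution of $u$. By Lemma A.1(a), we may assume that its support $R$ is admissible. Then $H_\alpha(\mathrm{key}(u))=H_\alpha(\mu)$, and all the views $\varphi_s^\pm$ are injective on $R$.

For $\alpha=0$, the output has $|S||R|(1+\mathrm{def}(R))$ possible values. We take $\delta_0=\log(1+\varepsilon)$.

Let $\alpha>0$ and $Q=\sum_u\mu(u)^\alpha$. For a possible output $(s,o)$, write $a=\Pr[\varphi_s^+(u)=o]$ and $b=\Pr[\varphi_s^-(u)=o]$. Give $(s,o)$ the weight $(a^\alpha+b^\alpha)/(2|S|Q)$. By injectivity these weights sum to one. With respect to them, consider the random variable
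$$\xi=\frac{|a^\alpha-b^\alpha|}{a^\alpha+b^\alpha}\in[0,1].$$
The actual probability of $(s,o)$ is $(a+b)/(2|S|)$. Substitution gives
$$H_\alpha(\mathrm{out}(u))-H_\alpha(\mu)-\log|S|=\begin{cases}\dfrac1{1-\alpha}\log\mathbb E\,J_\alpha(\xi)&\alpha\ne1,\\[2mm]\mathbb E\,G(\xi)&\alpha=1,\end{cases}\tag{2}$$
where
$$J_\alpha(\xi)=\Big(\frac{(1+\xi)^{1/\alpha}+(1-\xi)^{1/\alpha}}2\Big)^\alpha,\qquad G(\xi)=\frac{(1+\xi)\log(1+\xi)+(1-\xi)\log(1-\xi)}2 .$$
We have $J_\alpha(0)=1$ and $G(0)=0$. By strict convexity, $G$ is strictly increasing, as is $J_\alpha$ for $\alpha<1$. By strict concavity, $J_\alpha$ is strictly decreasing for $\alpha>1$. Hence (2) is nonnegative.

Now suppose that $M$ does not halt. Every nonempty level set $R_\tau=\{u:\mu(u)^\alpha>\tau\}$ is admissible. Therefore
$$\frac1{|S|}\sum_{s,o}|a^\alpha-b^\alpha|=\int_0^\infty\frac1{|S|}\sum_s\big|\varphi_s^+(R_\tau)\triangle\varphi_s^-(R_\tau)\big|\,d\tau\ \ge\ 2\varepsilon\int_0^\infty|R_\tau|\,d\tau=2\varepsilon Q .$$
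Thus $\mathbb E\,\xi\ge\varepsilon$, and the event $\xi\ge\varepsilon/2$ has weight at least $\varepsilon/2$. By (2), we can take
$$\delta_\alpha=\frac1{1-\alpha}\log\Big(1+\frac\varepsilon2\big(J_\alpha(\varepsilon/2)-1\big)\Big)\quad(\alpha\ne1),\qquad\delta_1=\frac\varepsilon2\,G(\varepsilon/2).\qquad∎$$

### C.2 Proof of Theorem 4.2

**The program.** Since $k\ge3t+1$, a tuple of $k$ variables can hold $t$ items or $t$ values of views. One variable codes all the finite data, $3t$ variables hold the numbers, and the rest are zero. Fix injective encodings of this kind, and let $U=2^L|S|^t$.

Call a state *active* if its high variables encode items $u_1,\dots,u_t$ and its low variables encode
$$(\mathrm{key}(u_1),\dots,\mathrm{key}(u_t),j)\qquad\text{for some }j\in\{1,\dots,U\}.$$
This is a Boolean combination of equalities between variables and constants.

On an inactive state, $C$ does nothing. On an active state, it flips $t(\log|S|+1)$ fair coins and overwrites $\ell$ with the encoding of $(\mathrm{out}(u_1),\dots,\mathrm{out}(u_t))$. Once the tags and coins are fixed, each new value is a constant or the value of a high variable. So $C$ is a copy program.

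**Upper bounds.** Put $\delta=0$ if $M$ halts, and $\delta=\delta_\alpha$ otherwise. Consider a distribution on active states, and replace the keys by the outputs one at a time. At step $i$, condition on
$$V=\big(\mathrm{out}(u_1),\dots,\mathrm{out}(u_{i-1}),\mathrm{key}(u_{i+1}),\dots,\mathrm{key}(u_t)\big).$$
The coins for $u_i$ are independent of $(u_i,V)$. By Lemmas C.1 and A.1(c), the step increases the joint entropy by at least $\log|S|+\delta$. By Lemma A.1(b), dropping $j$ costs at most $\log U$. The loss on such a distribution is therefore at most
$$\log U-t(\log|S|+\delta)=L-t\delta .$$
On distributions over inactive states the loss is zero. Lemma A.1(d) now gives $\mathrm{loss}_\alpha(C)\le\log(1+2^{L-t\delta})$. This proves part 2, and finiteness in part 1.

**Lower bound.** If $M$ halts, let $R$ be admissible with defect zero. Choose $(u_1,\dots,u_t,j)$ uniformly from $R^t\times\{1,\dots,U\}$. Initially, $\ell$ is uniform on $|R|^tU$ values. Since $\varphi_s^+(R)=\varphi_s^-(R)$ for all $s$, it is finally uniform on $(|S||R|)^t$ values. Its entropy drops by exactly $L$ at every order. ∎

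### C.3 Proofs of Corollaries 4.3 and 4.6

*Corollary 4.3.* For part 1, note that $t\ge k/6$. Fix $L$ so large that $\log(1+2^{L-t\delta_\alpha})<L-t\delta_\alpha/2$. An approximation to within $t\delta_\alpha/4$ would separate the two cases of Theorem 4.2, and $\delta_\alpha k/24\le t\delta_\alpha/4$. For part 2, round $L$ up to an integer and choose $t$ with $\log(1+2^{L-t\delta_\alpha})\le\varepsilon$. ∎

*Corollary 4.6.* By Theorem 4.2, validity of (1) is equivalent to nonhalting whenever
$$1+2^{L-t\delta_2}\le c<2^L .$$
For $k=4$, take $c=2^L-1$ with $L$ large. For a given $c>1$, choose first $L$ and then $t$.

By continuity, an invalid instance has a counterexample with rational probabilities. Such distributions can be enumerated and checked exactly, so validity is in $\Pi^0_1$.

A computable bound on the number of states would leave finitely many supports up to renaming. On each, (1) is a polynomial inequality on a simplex, which Tarski's procedure decides. So no such bound exists.

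For the Boolean version, replace the coins by nondeterministic choices. The new strongest post of $\operatorname{supp}\mu$ is the support of the old strongest post of $\mu$. The specification therefore says that $\mathrm{loss}_0(C)\le\log c$, and the same arguments apply with $\delta_0$. ∎

## D Proofs of Section 5

*Theorem 5.1.* The kernel $P$ takes finitely many values, so the maxima in $B(C)$ exist. If $w$ is the initial distribution of $\ell$, then every output has probability at most $B(C)\max_vw(v)$.

Conversely, fix $o$ and a finite nonempty set of low inputs $v$, and choose a maximizing state for each. Under the uniform distribution on these states, the ratio of the probability of $o$ to $\max_v w(v)$ is the corresponding partial sum in $B(C)$. Thus $\mathrm{loss}_\infty(C)=\log B(C)$.

If some transition is forgetful, renaming a forgotten atom gives infinitely many low inputs that reach the same output with the same positive probability. Then $B(C)=\infty$. Otherwise only the finitely many $v$ with $\mathrm{at}(v)\subseteq\mathrm{at}(o)$ contribute. There are finitely many outputs up to renaming, and finitely many states up to renamings that fix a given output. Hence $B(C)$ is a computable rational number. ∎

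*Proposition 5.2.* Here $B(C)$ is the supremum of the number of low inputs that can lead to one output. A uniform distribution on such inputs loses all its entropy, so $\mathrm{loss}_\alpha(C)\ge\log B(C)$.

Conversely, let $I$ and $O$ be the initial and final values of $\ell$. For finite $\alpha$ and finite $B(C)$, Lemma A.1(b) gives
$$H_\alpha(I)\le H_\alpha(O,I)\le H_\alpha(O)+\log B(C).$$
The case $\alpha=\infty$ is Theorem 5.1. ∎

*Theorem 5.3.* Let $V\subset\mathbb N$ be finite and nonempty and contain the constants of $C$. For every $v\in V^k$, choose a $V$-valued state $\sigma_v$ with low part $v$. The uniform distribution on these states has entropy $k\log|V|$, and its outputs lie in $V^k$. So the loss is always nonnegative.

Suppose the loss is zero. For $\alpha>0$, only the uniform distribution on $V^k$ has entropy $k\log|V|$. Hence
$$\sum_{v\in V^k}P(o\mid\sigma_v)=1\qquad\text{for all }o\in V^k .$$
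Changing a single $\sigma_v$ shows that $P(\cdot\mid\sigma_v)$ depends only on $v$. Letting $V$ grow gives both conditions.

Conversely, under these conditions each final probability $\nu(o)=\sum_vP(o\mid v)w(v)$ is a convex combination of initial probabilities. This settles $\alpha=\infty$. For finite $\alpha$, apply Jensen's inequality to $x^\alpha$, or to $-x\log x$ when $\alpha=1$, and sum over $o$. This gives $H_\alpha(\nu)\ge H_\alpha(w)$.

The conditions do not depend on $\alpha$. They are therefore equivalent to $B(C)=1$, which is decidable by Theorem 5.1. ∎
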